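\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}

\begin{document}

\begin{center}
{\bfseries\Large Sharp finite time bounds for studentized drift estimators\\ in the subcritical and critical Heston model}
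\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $M$ be the martingale part of a one-dimensional diffusion at a fixed time, and let $V>0$ be its quadratic variation. We prove that $-M/\sqrt V$ lies stochastically between the standard normal and the half-normal law if the drift is non-increasing and the diffusion coefficient is non-negative and non-decreasing, under local Yamada--Watanabe conditions. For continuously observed subcritical and critical Heston models, this yields the best possible one-sided critical values for the slope of either drift when its intercept is known. Given a positive lower bound on the Feller ratio, it also yields explicit confidence regions for all four drift parameters. For the mean reversion statistic we find the exact worst case error of the normal approximation, show that the half-normal bound fails in the supercritical case, and extend the two bounds to rough Heston models with non-negative mean reversion.
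\end{abstract}

\section{Introduction}

Confidence statements about the drift of a diffusion usually rest on a limit theorem, whose accuracy depends on the unknown parameters. We look for statements that hold exactly, at every time horizon, in the model of Heston \cite{Hes},
\begin{align}\label{Heston}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\,\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr).
 \end{cases}
\end{align}
Here $a,\sigma_1,\sigma_2>0$, $b,\alpha,\beta\in\RR$, $|\varrho|<1$ and $Y_0\geq0$. The Wiener processes $W$, $B$ and the initial value are independent. The model is subcritical, critical or supercritical according as $b>0$, $b=0$ or $b<0$.

Barczy, Nyul and Pap \cite{BNP} proved that the least squares estimator (LSE) $(\widehat a,\widehat b,\widehat\alpha,\widehat\beta)$, based on continuous observation on $[0,T]$, is asymptotically normal as $T\to\infty$ if $b>0$. Put $I:=\int_0^TY_t\,\dd t$. Up to the factors $\sigma_1$ and $\sigma_2$, the second and fourth coordinates of their randomly scaled error \cite[(4.2)]{BNP} are
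\begin{align}\label{Zb}
\begin{split}
 Z_b&:=\frac{I(\widehat b-b)-T(\widehat a-a)}{\sigma_1\sqrt I}=\frac{aT-bI-(Y_T-Y_0)}{\sigma_1\sqrt I},\\
 Z_\beta&:=\frac{I(\widehat\beta-\beta)-T(\widehat\alpha-\alpha)}{\sigma_2\sqrt I}=\frac{\alpha T-\beta I-(X_T-X_0)}{\sigma_2\sqrt I}.
\end{split}
\end{align}
Both are classical objects. The first is the $t$-ratio of the maximum likelihood estimator of $b$ based on $Y$ when $a$ is known. If $Y$ is a squared Ornstein--Uhlenbeck process, then $-Z_b$ is the Dickey--Fuller $t$-ratio without deterministic terms, centered at the true local-to-unity parameter. Further, $-Z_\beta$ is the centered return standardized by realized volatility, whose near normality is a well-known empirical finding \cite{ABDL}.

Write $\oP$ for the standard normal tail function. We show that, for all $b\geq0$, all values of the other parameters, every initial value and every $T>0$,
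\begin{equation}\label{main}
 \oP(x)\leq\PP(Z_b>x)\leq2\oP(x),\qquad x\in\RR .
\end{equation}
Neither constant can be improved. Thus $1.96$ is the smallest one-sided $5\%$ critical value that is valid throughout this range. The inequalities are a special case of Theorem \ref{Thm_general} on diffusions with monotone coefficients, which needs no ergodicity and allows time dependence.

Limit laws of drift estimators for \eqref{Heston} have been derived separately in each regime, see Overbeck \cite{Ove}, Ben Alaya and Kebaier \cite{BK}, and Barczy and Pap \cite{BP}. Guaranteed accuracy has been obtained by sequential sampling \cite{BNgP}. For the ergodic Ornstein--Uhlenbeck process, Bishwal \cite{Bis} proved Berry--Esseen bounds of order $T^{-1/2}$. General inequalities for self-normalized martingales \cite{PKL,DG,CQRZ} contain a regularization or a logarithmic term. Some such term is unavoidable, by optional stopping \cite[Remark 8]{DG}. The closest result known to us is due to Abadir \cite{Aba}, who computed the Dickey--Fuller law at the unit root and related its lower tail to the normal one. Cavanagh, Elliott and Stock \cite{CES} considered worst case critical values over a local-to-unity parameter, evaluated numerically.

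Section \ref{Prel} collects notation and known results. Section \ref{Crit} gives a criterion for \eqref{main} in terms of Laplace transforms. It is in the spirit of Stein's method and of the method of mixtures \cite{PKL}. In Section \ref{Bounds} we verify the criterion for monotone diffusions, using Bismut's idea of differentiating the Girsanov formula \cite{Bism}. We also verify it for rough Heston models, using infinite divisibility, which for squared Bessel processes goes back to Shiga and Watanabe \cite{SW}. Section \ref{Exact} determines the exact worst case law of $Z_b$ for each value of $b(Y_0+aT)/\sigma_1^2$, and shows that $b\geq0$ is necessary for the upper bound in \eqref{main}. Section \ref{Num} contains numerical values.

Our sharp results concern scalar statistics. The joint confidence regions follow from them by a union bound and are not claimed to be optimal. We do not treat the first and third coordinates of \cite[(4.2)]{BNP}.

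\section{Preliminaries}\label{Prel}

Let $\RR_+:=[0,\infty)$ and $x_+:=\max(x,0)$. By $N$ and $N'$ we denote independent standard normal variables, with density $\varphi$ and distribution function $\Phi=1-\oP$. We write $\xi\preceq\zeta$ if $\PP(\xi>x)\leq\PP(\zeta>x)$ for all $x\in\RR$. This order is preserved by weak limits, by mixtures and by adding an independent variable. The variable
\[
 N_\varrho:=\varrho|N|+\sqrt{1-\varrho^2}\,N'
\]
has the skew-normal density $2\varphi(x)\Phi(\varrho x/\sqrt{1-\varrho^2})$ of Azzalini \cite{Azz}.

We will use the following stability theorem.

\begin{Thm}{\bf (Kaneko and Nakao \cite{KN})}\label{stab}
Consider SDEs on $[0,T]$ with a common Wiener process and a common non-random initial value. Suppose that their coefficients are continuous, uniformly bounded and uniformly convergent, and that pathwise uniqueness holds for each equation and for the limit equation. Then the solutions converge uniformly on $[0,T]$ in probability.
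\end{Thm}

Next let $K$ be the kernel $t^{H-1/2}/\Gamma(H+1/2)$ with $0<H\leq1/2$, or a finite sum $\sum_ic_i\ee^{-\gamma_it}$ with $c_i>0$ and $\gamma_i\geq0$. Let $y_0,b\geq0$, and let $a(\cdot)\geq0$ be bounded and measurable. The Volterra version of the first equation in \eqref{Heston} is
\begin{equation}\label{Volterra}
 Y_t=y_0+\int_0^tK(t-u)\bigl((a(u)-bY_u)\,\dd u+\sigma_1\sqrt{Y_u}\,\dd W_u\bigr).
\end{equation}
For the next facts see Abi Jaber and El Euch \cite[Section 2]{AE} and Abi Jaber et al.\ \cite[Sections 2 and 6]{ALP}. Convolution is denoted by $*$.

\begin{Pro}\label{Pro_Vol}
{\rm(i)} Equation \eqref{Volterra} has a continuous non-negative weak solution, which is unique in law.

{\rm(ii)} There is a locally finite non-negative measure $L$ with $K*L=1$, and
\[
 (L*(Y-y_0))(T)=\int_0^T(a(u)-bY_u)\,\dd u+\sigma_1\int_0^T\sqrt{Y_u}\,\dd W_u .
\]

{\rm(iii)} For $s,b'\geq0$, the equation $\psi=K*(s-b'\psi-\sigma_1^2\psi^2/2)$ has a unique continuous solution on $\RR_+$, and $\psi\geq0$.
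\end{Pro}

Finally, let $\cP$ be the class of finite functions on $\{(p,\lambda):0<p<\lambda\}$ of the form
\[
 f(p,\lambda)=\int_{\RR\times\RR_+}\ee^{-pm-\lambda^2v/2}\,\nu(\dd m,\dd v)
\]
with a non-negative measure $\nu$.

\begin{Lem}\label{Lem_P}
The class $\cP$ is closed under non-negative linear combinations, products and finite pointwise limits. It contains $1/\lambda$, and also $\ee^{-py}$ and $\ee^{-\lambda y}$ for every $y\geq0$.
\end{Lem}

\noindent{\bf Proof.}
Products correspond to convolutions. If a pointwise limit is not identically zero, tilt and normalize the measures at a point where it is positive. Since $(p,\lambda^2/2)$ ranges over an open set, the continuity theorem for moment generating functions applies. For the last statement, $\ee^{-py}$ corresponds to a point mass, and
\[
 \frac1\lambda=\int_0^\infty\frac{\ee^{-\lambda^2v/2}}{\sqrt{2\pi v}}\,\dd v,\qquad
 \ee^{-\lambda y}=\EE\exp\Bigl(-\frac{\lambda^2y^2}{2N^2}\Bigr).
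\]
\proofend

These representing measures depend measurably on $y$. Hence non-negative mixtures of products of such functions and of the functions $\ee^{-pm-\lambda^2v/2}$ belong to $\cP$ whenever they are finite.

\section{Comparison with the normal and half-normal laws}\label{Crit}

Let $(M,V)$ be a random vector with $V>0$ almost surely and
\begin{equation}\label{super}
 \EE\ee^{-pM-p^2V/2}\leq1,\qquad p\geq0 .
\end{equation}
Inequality \eqref{super} holds for the terminal value and the quadratic variation of any continuous local martingale starting from $0$. Put
\[
 \cE:=\cE(p,\lambda):=\ee^{-pM-\lambda^2V/2}.
\]
The Laplace transform $\EE(\cE)$ is finite on the open set $0<p<\lambda$, so it can be differentiated there under the expectation. Define
\begin{equation}\label{ff}
 f_{\rm h}(p,\lambda):=\frac{\EE((M+\lambda V)\cE)}{\lambda(\lambda-p)},\qquad
 f_{\rm n}(p,\lambda):=-\frac{\EE((M+pV)\cE)}{\lambda^2-p^2}.
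\end{equation}

\begin{Pro}\label{Pro_crit}
{\rm(i)} If $f_{\rm h}\in\cP$, then $-M/\sqrt V\preceq|N|$.

{\rm(ii)} Suppose that $f_{\rm h}\in\cP$ or $\EE(V+1/V)<\infty$. If $f_{\rm n}\in\cP$, then $N\preceq-M/\sqrt V$.
\end{Pro}

\noindent{\bf Proof.}
For a non-negative measure $\eta$ on $\RR$ and $k\in(0,1/2)$, let
\begin{align*}
 \cT\eta(k)&:=k\int_\RR\int_0^\infty r^2\ee^{-krx-r^2/2}\,\dd r\,\eta(\dd x)\\
 &\phantom{:}=\frac1{k^2}\int_0^\infty u^2\ee^{-u^2/(2k^2)}\Bigl(\int_\RR\ee^{-ux}\,\eta(\dd x)\Bigr)\dd u .
\end{align*}
By two applications of the uniqueness theorem for Laplace transforms, a finite function $\cT\eta$ determines $\eta$. If $F_\xi$ is the distribution function of $\xi$, write $\cT_\xi$ for the transform of the measure $F_\xi(x)\,\dd x$. Then
\[
 \cT_\xi(k)=\int_0^\infty r\ee^{-r^2/2}\EE(\ee^{-kr\xi})\,\dd r .
\]
Direct integration gives the first two of the following formulas, and the substitution $r=\lambda\sqrt V$ gives the third:
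\begin{equation}\label{TT}
 \cT_N(k)=\frac1{1-k^2},\quad \cT_{-|N|}(k)=\frac1{1-k},\quad
 \cT_{M/\sqrt V}(k)=\int_0^\infty\EE\bigl(\lambda V\cE(k\lambda,\lambda)\bigr)\dd\lambda .
\end{equation}

Let $f\in\cP$ have representing measure $\nu$, and let $\eta_f$ be the image of $v^{-3/2}\mathbf 1_{\{v>0\}}\nu$ under $(m,v)\mapsto m/\sqrt v$. By Tonelli's theorem,
\begin{equation}\label{ray}
 k\int_0^\infty\lambda^2f(k\lambda,\lambda)\,\dd\lambda=\cT\eta_f(k)+\frac{C_f}{k^2},
\end{equation}
where $C_f\in[0,\infty]$ is the contribution of $\{v=0\}$. If the left hand side is bounded in $k$, then $C_f=0$.

From now on $p=k\lambda$. By \eqref{super}, $\EE(\cE^2)\leq1$. Hence $\EE(\cE)$ tends to $1$ as $\lambda\downarrow0$ and to $0$ as $\lambda\to\infty$. Moreover,
\begin{align}
 -\frac{\dd}{\dd\lambda}\EE(\cE)=\EE((kM+\lambda V)\cE)
 &=(1-k)\bigl(\EE(\lambda V\cE)+k\lambda^2f_{\rm h}\bigr)\label{d1}\\
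 &=(1-k^2)\bigl(\EE(\lambda V\cE)-k\lambda^2f_{\rm n}\bigr).\label{d2}
\end{align}

(i). Both terms in \eqref{d1} are non-negative, so their integrals over $\lambda$ are bounded in $k$. By \eqref{TT} and \eqref{ray}, $\cT_{-|N|}=\cT_{M/\sqrt V}+\cT\eta_{f_{\rm h}}$. Therefore
\[
 F_{-|N|}(x)\,\dd x=F_{M/\sqrt V}(x)\,\dd x+\eta_{f_{\rm h}}(\dd x).
\]
By right continuity, $F_{M/\sqrt V}\leq F_{-|N|}$ everywhere, which is the assertion.

(ii). First we check that $\cT_{M/\sqrt V}$ is bounded. If $f_{\rm h}\in\cP$, this has just been shown. If $\EE(V+1/V)<\infty$, it follows from the Cauchy--Schwarz inequality and \eqref{super}, which give
\[
 \EE(\lambda V\cE)\leq\bigl(\EE(\lambda^2V^2\ee^{-\lambda^2V/2})\bigr)^{1/2}\leq C\min(1,\lambda^{-2}).
\]
Integrating \eqref{d2} now yields $\cT_{M/\sqrt V}=\cT_N+\cT\eta_{f_{\rm n}}$, and so $F_{M/\sqrt V}\geq\Phi$.
\proofend

\section{Finite time bounds and confidence regions}\label{Bounds}

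Our first result concerns general one-dimensional diffusions.

\begin{Thm}\label{Thm_general}
Let $A,S:[0,T]\times\RR\to\RR$ be continuous. Suppose that, in the second variable and uniformly in the first, $A$ is locally Lipschitz and $S$ is locally $\frac12$-H\"older continuous. Let $U$ be a solution on $[0,T]$ of
\[
 \dd U_t=A(t,U_t)\,\dd t+S(t,U_t)\,\dd W_t ,
\]
with $U_0$ independent of $W$. Put
\[
 M:=\int_0^TS(t,U_t)\,\dd W_t,\qquad V:=\int_0^TS(t,U_t)^2\,\dd t,
\]
and suppose that $V>0$ almost surely. If every $S(t,\cdot)$ is non-negative and non-decreasing, then $N\preceq-M/\sqrt V$. If, in addition, every $A(t,\cdot)$ is non-increasing, then
\[
 N\preceq-\frac M{\sqrt V}\preceq|N| .
\]
\end{Thm}

\noindent{\bf Proof.}
By conditioning, we may take $U_0$ non-random. Suppose first that $A$, $S$ and their derivatives of all orders in the state variable are bounded, and that $\inf S>0$. Then $V$ and $1/V$ are bounded. Primes denote derivatives in the state variable, and we abbreviate $S(t,U_t)$ by $S_t$, and similarly for the other functions.

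For $\theta>0$, let $U^\theta$ solve the equation with drift $A-\theta S^2$ and the same $W$ and $U_0$. Put
\[
 M^\theta:=U_T^\theta-U_0-\int_0^TA(t,U_t^\theta)\,\dd t,\qquad V^\theta:=\int_0^TS(t,U_t^\theta)^2\,\dd t .
\]
By Girsanov's theorem, the law of $(U^\theta,W)$ equals that of $(U,W+\theta\int_0^\cdot S_t\,\dd t)$ under the measure $\cE(\theta,\theta)\cdot\PP$. Hence, for $g(m,v)=\ee^{k_1m+k_2v}$ with $k_1,k_2\in\RR$,
\begin{equation}\label{Girs}
 \EE\bigl(\cE(\theta,\theta)g(M,V)\bigr)=\EE g(M^\theta,V^\theta).
\end{equation}
The solution $U^\theta$ is differentiable in $\theta$ in every $L^q$, see \cite{Kun}. Its derivative solves
\[
 \dd\dot U_t=\bigl((A'-2\theta SS')\dot U_t-S^2\bigr)\dd t+S'\dot U_t\,\dd W_t,\qquad\dot U_0=0,
\]
with the coefficients evaluated along $U^\theta$. Solve this linear equation and apply the above equality in law. Then $-\dot U_t$ becomes
\[
 D_t(\theta):=\int_0^tS_u^2\,J_{u,t}\exp\Bigl(-\theta\int_u^tS_rS'_r\,\dd r\Bigr)\dd u,
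\]
where
\[
 J_{u,t}:=\exp\Bigl(\int_u^t\bigl(A'_r-\tfrac12(S'_r)^2\bigr)\dd r+\int_u^tS'_r\,\dd W_r\Bigr).
\]
The factor $J_{u,t}$ does not depend on $\theta$, and $SS'\geq0$. Thus, for each path, $D_t(\theta)$ is a non-negative mixture of the functions $\ee^{-\theta y}$, $y\geq0$.

We may differentiate \eqref{Girs} in $\theta$, since $V^\theta$ is bounded and $M^\theta$ has Gaussian tails, locally uniformly in $\theta$. Afterwards we put $k_1=\theta-p$ and $2k_2=\theta^2-\lambda^2$. This gives
\begin{align*}
 \EE((M+\theta V)\cE)
 &=(\theta-p)\EE\Bigl(\cE\Bigl(D_T(\theta)-\int_0^TA'_tD_t(\theta)\,\dd t\Bigr)\Bigr)\\
 &\quad-(\lambda^2-\theta^2)\EE\Bigl(\cE\int_0^TS_tS'_tD_t(\theta)\,\dd t\Bigr).
\end{align*}
The choices $\theta=p$ and $\theta=\lambda$ yield
\[
 f_{\rm n}=\EE\Bigl(\cE\int_0^TS_tS'_tD_t(p)\,\dd t\Bigr),\qquad
 f_{\rm h}=\frac1\lambda\EE\Bigl(\cE\Bigl(D_T(\lambda)-\int_0^TA'_tD_t(\lambda)\,\dd t\Bigr)\Bigr).
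\]
By Lemma \ref{Lem_P} and the observation following it, $f_{\rm n}\in\cP$. If $A'\leq0$, then also $f_{\rm h}\in\cP$. Proposition \ref{Pro_crit} gives the assertion in the smooth case.

In the general case let $\pi_n$ be the projection of $\RR$ onto $[-n,n]$. Mollify $A(t,\pi_n(\cdot))$ and $S(t,\pi_n(\cdot))+1/n$ with a smooth non-negative kernel of width $1/n$. The resulting coefficients satisfy the extra assumptions above, have the same monotonicity as $A$ and $S$, and converge to them locally uniformly. For fixed $r$, compose all coefficients with $\pi_r$. Then pathwise uniqueness holds by the Yamada--Watanabe theorem, and Theorem \ref{stab} applies. Letting $r\to\infty$ shows that the approximating solutions converge to $U$ uniformly in probability. The corresponding pairs therefore converge to $(M,V)$ in probability. Since $V>0$, the inequalities pass to the limit.
\proofend

We return to \eqref{Heston}. If $2a\geq\sigma_1^2$ and $Y_0>0$, then $Y$ stays positive. In this case put $J:=\int_0^TY_t^{-1}\,\dd t$ and
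\[
 Z_a:=\frac{\int_0^TY_t^{-1}\,\dd Y_t-aJ+bT}{\sigma_1\sqrt J},\qquad
 Z_\alpha:=\frac{\int_0^TY_t^{-1}\,\dd X_t-\alpha J+\beta T}{\sigma_2\sqrt J}.
\]
The four variables $Z_a,Z_b,Z_\alpha,Z_\beta$ are $t$-ratios. Each belongs to the LSE with weight $1/Y$ of one parameter, when the other drift parameter of the same equation is known.

\begin{Thm}\label{Thm_Heston}
In the model \eqref{Heston}, the following hold for every $T>0$.

{\rm(i)} We have $N\preceq Z_b$. If $b\geq0$, then also $Z_b\preceq|N|$.

{\rm(ii)} If $2a\geq\sigma_1^2$ and $Y_0>0$, then $N\preceq Z_a\preceq|N|$ for all $b\in\RR$.

{\rm(iii)} Let $Z=Z_\beta$ with $b\geq0$, or $Z=Z_\alpha$ under the conditions of {\rm(ii)}. Then $N\preceq Z\preceq N_\varrho$ if $\varrho\geq0$, and $N_\varrho\preceq Z\preceq N$ if $\varrho\leq0$. In particular,
\[
 \sup_{x\in\RR}|\PP(Z\leq x)-\Phi(x)|\leq\frac{\arcsin|\varrho|}\pi .
\]
\end{Thm}

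\noindent{\bf Proof.}
For (i), apply Theorem \ref{Thm_general} to $U=Y$, with $A(u)=a-bu$ and $S(u)=\sigma_1\sqrt{u_+}$. Here $I>0$ since $a>0$. For (ii), take $U=-\log Y$. By It\^o's formula,
\[
 \dd U_t=\bigl(b-(a-\sigma_1^2/2)\ee^{U_t}\bigr)\dd t+\sigma_1\ee^{U_t/2}\,\dd(-W_t).
\]
The coefficients have the required monotonicity, and $-M/\sqrt V=Z_a$.

Given $Y_0$ and $W$, the normalized integrals with respect to $B$ are standard normal. Hence $Z_\beta$ has the law of $\varrho Z_b+\sqrt{1-\varrho^2}N'$ with $N'$ independent of $Z_b$, and the same relation holds between $Z_\alpha$ and $Z_a$. This gives the comparisons in (iii). The densities of $N_\varrho$ and $N$ cross only at $0$ if $\varrho\ne0$, and $\PP(N_\varrho>0)=\frac12+\frac1\pi\arcsin\varrho$. This gives the last bound.
\proofend

The skew-normal density is at most $2\varphi$. So whenever both comparisons hold for one of these variables $Z$, one of its tails is at most $\oP$ and the other is at most $2\oP$. Thus
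\begin{equation}\label{three}
 \PP(|Z|>x)\leq3\oP(x),\qquad x>0 .
\end{equation}

Next we let all four drift parameters be unknown. For a positive function $w$ put
\[
 Z^w(a,b):=\frac{\int_0^Tw(Y_t)\,(\dd Y_t-(a-bY_t)\,\dd t)}{\sigma_1\bigl(\int_0^Tw(Y_t)^2Y_t\,\dd t\bigr)^{1/2}} .
\]
Define $\widetilde Z^w(\alpha,\beta)$ in the same way, with $\dd X_t,\alpha,\beta,\sigma_2$ in place of $\dd Y_t,a,b,\sigma_1$.

\begin{Cor}\label{Cor_joint}
Let $b\geq0$. Take $w(y)=(1+y)^{-\vare}$ with a fixed $0<\vare\leq\min(1/2,2a/\sigma_1^2)$. Alternatively, if $2a\geq\sigma_1^2$ and $Y_0>0$, take $w(y)=1/y$. For $x>0$, the set of parameter vectors in $\RR^4$ at which
\[
 \max\bigl(|Z^1|,|Z^w|,|\widetilde Z^1|,|\widetilde Z^w|\bigr)\leq x
\]
is almost surely a product of two bounded parallelograms. It contains the true $(a,b,\alpha,\beta)$ with probability at least $1-12\oP(x)$.
\end{Cor}

\noindent{\bf Proof.}
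For the coverage it suffices to have \eqref{three} for the four statistics. Only the weight $(1+y)^{-\vare}$ is new. Let $U_t:=\int_0^{Y_t}w(y)\,\dd y$. As functions of $y=Y_t$, its diffusion coefficient is $\sigma_1\sqrt y\,(1+y)^{-\vare}$ and its drift is
\[
 \Bigl(a-\frac{\vare\sigma_1^2}2\Bigr)(1+y)^{-\vare}+\frac{\vare\sigma_1^2}2(1+y)^{-\vare-1}-by(1+y)^{-\vare}.
\]
The former is non-decreasing and the latter is non-increasing. Extend both by their values at $0$ to negative states. Then Theorem \ref{Thm_general} gives \eqref{three} for $Z^w$, and conditioning as above gives it for $\widetilde Z^w$.

Each pair of statistics is affine in the corresponding two parameters. Its determinant is a non-zero multiple of
\[
 T\int_0^Tw(Y_t)Y_t\,\dd t-I\int_0^Tw(Y_t)\,\dd t .
\]
This is negative, since $w$ is strictly decreasing and $Y$ is not constant.
\proofend

The bounds for $Z_b$ and $Z_\beta$ also hold for rough volatility, which is not Markovian. The proof is different.

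\begin{Thm}\label{Thm_rough}
Let $Y$ solve \eqref{Volterra}, with $K$ and $a(\cdot)$ as in Section \ref{Prel}, $y_0>0$ and $b\geq0$. Put $M_t:=\int_0^t\sqrt{Y_u}\,\dd W_u$ and $V_t:=\int_0^tY_u\,\dd u$. Then
\[
 N\preceq-M_T/\sqrt{V_T}\preceq|N|,\qquad T>0 .
\]
If $X$ is given by the second equation of \eqref{Heston}, with $B$ independent of $(Y,W)$, then part {\rm(iii)} of Theorem \ref{Thm_Heston} holds for $Z_\beta$.
\end{Thm}

\noindent{\bf Proof.}
Write $(M,V)=(M_T,V_T)$. First we derive the affine transform formula of \cite{ALP} in the form that we need, allowing $y_0=0$. Let $0<p\leq\lambda$ and $s:=(\lambda^2-p^2)/2$. Let $\psi$ solve
\[
 \psi=K*\chi,\qquad\chi:=s-(b+\sigma_1p)\psi-\sigma_1^2\psi^2/2 .
\]
Convolving \eqref{Volterra} with $\chi$ and using the stochastic Fubini theorem, we get
\[
 \int_0^T\chi(T-t)Y_t\,\dd t=\Psi+\int_0^T\psi(T-t)(\sigma_1\,\dd M_t-b\,\dd V_t),
\]
where $\Psi:=y_0\int_0^T\chi(t)\,\dd t+\int_0^Ta(t)\psi(T-t)\,\dd t$. With $q(t):=p+\sigma_1\psi(T-t)\geq0$, this can be rewritten as
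\[
 \cE=\ee^{-\Psi}\,\Xi_T,\qquad\Xi_t:=\exp\Bigl(-\int_0^tq\,\dd M-\frac12\int_0^tq^2\,\dd V\Bigr).
\]

We check that $\Xi$ is a martingale. Let $\tau_n:=T\wedge\inf\{t:V_t\geq n\}$ and $M'_t:=M_t+\int_0^tq\,\dd V\geq M_t$. Integration of \eqref{Volterra} gives $V_{\tau_n}\leq C+C\sup_{t\leq\tau_n}|M'_t|$, with $C$ independent of $n$. Under $\PP_n:=\Xi_{\tau_n}\cdot\PP$, Doob's inequality yields
\[
 \EE_nV_{\tau_n}\leq C+2C(\EE_nV_{\tau_n})^{1/2}.
\]
So $\EE_nV_{\tau_n}$ is bounded, $\PP_n(\tau_n<T)\to0$, and $\EE\Xi_T=1$. By Fatou's lemma, $M'$ is a square-integrable martingale under $\Xi_T\cdot\PP$. Consequently,
\begin{equation}\label{affine}
 \EE(\cE)=\ee^{-\Psi},\qquad\EE((M+pV)\cE)=-\sigma_1\EE\Bigl(\cE\int_0^T\psi(T-t)\,\dd V_t\Bigr).
\end{equation}
If $p=\lambda$, then $\psi=0$, so $\EE(\cE(\lambda,\lambda))=1$.

Next we prove $f_{\rm h}\in\cP$. Since $\Psi$ is linear in $(y_0,a)$, the pair $(M,V)$ is infinitely divisible. By Proposition \ref{Pro_Vol}(ii) and $b\geq0$,
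\[
 \sigma_1M\geq-y_0L([0,T])-\int_0^Ta(t)\,\dd t .
\]
Thus a translate of $(M,V)$ takes values in $\RR_+^2$. By the L\'evy--Khintchine formula there are constants $c_1,c_2$ and a L\'evy measure $\Pi$ on $\RR_+^2$ such that
\[
 \Psi(p,\lambda)=c_1p+c_2\lambda^2/2+\int(1-\ee^{-pm-\lambda^2v/2})\,\Pi(\dd m,\dd v).
\]
We have $\EE((M+\lambda V)\cE)=\EE(\cE)\,(\partial_p+\partial_\lambda)\Psi$. Subtracting the derivative of the identity $\Psi(\lambda,\lambda)=0$, we obtain
\[
 (\partial_p+\partial_\lambda)\Psi=\int(m+\lambda v)\,\ee^{-\lambda^2v/2}(\ee^{-pm}-\ee^{-\lambda m})\,\Pi(\dd m,\dd v).
\]
Therefore
\[
 f_{\rm h}=\EE(\cE)\int\Bigl(\frac m\lambda+v\Bigr)\ee^{-\lambda^2v/2}\int_0^m\ee^{-pu-\lambda(m-u)}\,\dd u\,\Pi(\dd m,\dd v)\in\cP .
\]

Finally we prove $f_{\rm n}\in\cP$. Since $\ee^{-pM_t-p^2V_t/2}$ is a martingale,
\[
 \frac{1-\EE(\cE)}s=\EE\int_0^T\ee^{-pM_t-\lambda^2V_t/2}\,\dd V_t\in\cP .
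\]
Apply this with horizon $t$, initial value $0$ and $a=\mathbf 1_{[0,\delta]}$, for which $\Psi=\int_{t-\delta}^t\psi(u)\,\dd u$. Dividing by $\delta$ and letting $\delta\downarrow0$, we see that $\psi(t)/s$ belongs to $\cP$ as a function of $(p,\lambda)$. By \eqref{affine},
\[
 f_{\rm n}=\frac{\sigma_1}2\EE\Bigl(\cE\int_0^T\frac{\psi(T-t)}s\,\dd V_t\Bigr).
\]
This belongs to $\cP$, by approximation with Riemann--Stieltjes sums and Lemma \ref{Lem_P}. Proposition \ref{Pro_crit} now applies. The statement on $Z_\beta$ follows by conditioning on $(Y,W)$.
\proofend

\section{Exact worst case error of the normal approximation}\label{Exact}

In this section we consider \eqref{Heston} with a non-random initial value $Y_0=y_0\geq0$. The next theorem interpolates between \eqref{main} and asymptotic normality.

\begin{Thm}\label{Thm_exact}
Let $b\geq0$ and $\Lambda:=4b(y_0+aT)/\sigma_1^2$. Then
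\begin{equation}\label{envelope}
 0\leq\PP(Z_b>x)-\oP(x)\leq\ee^{\Lambda/2}\,\oP\bigl(\sqrt{x^2+\Lambda}\,\bigr),\qquad x\in\RR .
\end{equation}
For every $\Lambda\geq0$ and $x\in\RR$, the two bounds are the infimum and the supremum over all $(a,b,\sigma_1,y_0,T)$ with this value of $\Lambda$. If $b>0$, then
\begin{equation}\label{BE}
 |\PP(Z_b\leq x)-\Phi(x)|\leq\frac{\varphi(x)}{\sqrt{x^2+\Lambda}},\qquad
 |\PP(Z_\beta\leq x)-\Phi(x)|\leq\frac{|\varrho|\,\varphi(x)}{\sqrt\Lambda}.
\end{equation}
\end{Thm}

The proof uses the Lamperti time change, see \cite{CPU}, and the classical Appell transformation of Brownian bridges. The extremal law is that of a first passage problem. The same first passage times appear in fast mean reversion limits of the Heston model \cite{Mec,McC}.

\medskip
\noindent{\bf Proof.}
Put $c:=(y_0+aT)/\sigma_1$, $\mu:=b/\sigma_1$ and $\kappa:=a/\sigma_1^2$, so that $\Lambda=4c\mu$.

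\emph{Step 1: time change.}
Since $a>0$, the process $Y$ spends zero time at $0$, and $\int_0^\infty Y_t\,\dd t=\infty$. Let $\tau(v)$ be the inverse of $t\mapsto\int_0^tY_u\,\dd u$. Then $\gamma_v:=\int_0^{\tau(v)}\sqrt{Y_t}\,\dd W_t$ is a Wiener process in the time-changed filtration, $I$ is a stopping time, and $Z_b=-\gamma_I/\sqrt I$. Put
\[
 R_v:=c+\gamma_v-\mu v,\qquad C_v:=a(T-\tau(v))/\sigma_1 .
\]
By \eqref{Heston}, $R_v-C_v=Y_{\tau(v)}/\sigma_1\geq0$. The function $C$ is absolutely continuous and strictly decreasing, it vanishes at $I$, and
\[
 C'_v=-\frac\kappa{R_v-C_v}\qquad\text{for almost every }v .
\]

\emph{Step 2: monotonicity.}
Let $\cS_v$ be the set of continuous paths $\omega$ on $[0,v]$ for which there is an absolutely continuous $g\geq0$ with
\begin{equation}\label{admiss}
 g(0)=aT/\sigma_1,\qquad g(v)=0,\qquad(\omega-g)_+\,g'\geq-\kappa\quad\text{a.e.}
\end{equation}
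This set is analytic, hence universally measurable. Almost surely, $I\leq v$ if and only if $R|_{[0,v]}\in\cS_v$. Indeed, if $I\leq v$, take $g=C_+$. Conversely, let $g$ satisfy \eqref{admiss} with $\omega=R$. Almost everywhere on $\{C>g\}$ we have $g'\geq-\kappa/(R-g)\geq C'$. Hence $C\leq g$, and so $C_v\leq0$.

Let $G(u,\eta)$ be the probability that a Brownian bridge from $c$ to $\eta v$ of length $v=u^{-2}$ does not belong to $\cS_v$. It is a version of $\PP(I>v\mid R_v=\eta v)$. Lowering $\omega$ preserves \eqref{admiss}, so $G$ is non-decreasing in $\eta$.

We claim that $G$ is non-decreasing in $u$ as well. Let $\widetilde v>v$, $\delta:=1/v-1/\widetilde v$ and $\ell:=1+\delta r$. For $r\in[0,\widetilde v]$ put
\[
 \widetilde\omega(r):=\ell\,\omega(r/\ell),\qquad\widetilde g(r):=\ell\,g(r/\ell).
\]
If $\omega$ is a Brownian bridge from $c$ to $\eta v$, then $\widetilde\omega$ is Gaussian with mean $c+(\eta-c/\widetilde v)r$ and covariance $r_1(1-r_2/\widetilde v)$ for $r_1\leq r_2$. So it is a Brownian bridge from $c$ to $\eta\widetilde v$. If $g$ satisfies \eqref{admiss}, then, with $\omega,g,g'$ evaluated at $r/\ell$,
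\[
 (\widetilde\omega-\widetilde g)_+\,\widetilde g'=(\omega-g)_+(\ell\delta g+g')\geq-\kappa .
\]
Thus $\omega\in\cS_v$ implies $\widetilde\omega\in\cS_{\widetilde v}$, which proves the claim.

Since $C\leq R$, we have $I\leq v$ if $R$ hits $0$ by time $v$. The crossing probability of the Brownian bridge then gives $G(u,\eta)\leq1-\ee^{-2c\eta_+}$, first for almost every $\eta$, and then for all $\eta$ by monotonicity. Therefore, for $q\in(0,1)$, the possibly infinite quantile $\eta_q(u):=\inf\{\eta:G(u,\eta)>q\}$ is non-increasing in $u$ and satisfies
\begin{equation}\label{quant}
 2c\,\eta_q(u)\geq-\log(1-q).
\end{equation}

\emph{Step 3: an occupation formula.}
Let $h$ be smooth and non-decreasing, with $h'$ compactly supported. Put $w:=h'\varphi$, $w(\infty):=0$ and $\xi_v:=\gamma_v/\sqrt v$. By It\^o's formula and optional stopping, for $0<v_1<v_2$,
\[
 \EE h(\xi_{(I\vee v_1)\wedge v_2})-\EE h(N)
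 =\int_{v_1}^{v_2}\EE\bigl((h''(\xi_v)-\xi_vh'(\xi_v))\mathbf 1_{\{I>v\}}\bigr)\frac{\dd v}{2v}.
\]
With $u=v^{-1/2}$ and $x_q(u):=(\eta_q(u)+\mu)/u-cu$, the expectation under the integral equals
\[
 \int_\RR w'(x)\,G(u,cu^2+xu-\mu)\,\dd x=-\int_0^1w(x_q(u))\,\dd q .
\]
Letting $v_1\downarrow0$ and $v_2\to\infty$, we obtain
\begin{equation}\label{occ}
 \int_\RR h'(x)\bigl(\PP(-Z_b\leq x)-\Phi(x)\bigr)\dd x=\int_0^1\int_0^\infty w(x_q(u))\,\frac{\dd u}u\,\dd q .
\end{equation}

Where it is finite, $x_q$ is strictly decreasing. By Step 2, almost everywhere there,
\begin{align*}
 -u\,x_q'(u)\geq\frac{\eta_q(u)+\mu}u+cu
 &=\sqrt{x_q(u)^2+4c(\eta_q(u)+\mu)}\\
 &\geq\sqrt{x_q(u)^2+\Lambda-2\log(1-q)},
\end{align*}
where the last inequality is \eqref{quant}. For a monotone function $x_q$ and a Borel function $f\geq0$, one has $\int f(x_q(u))|x_q'(u)|\,\dd u\leq\int_\RR f(x)\,\dd x$. Hence \eqref{occ} is at most
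\[
 \int_\RR w(x)\int_0^1\frac{\dd q}{\sqrt{x^2+\Lambda-2\log(1-q)}}\,\dd x
 =\int_\RR h'(x)\,\ee^{\Lambda/2}\,\oP\bigl(\sqrt{x^2+\Lambda}\,\bigr)\dd x .
\]
It is also non-negative. As $h$ is arbitrary and the bounds are continuous, \eqref{envelope} follows.

The first bound in \eqref{BE} follows from $\oP(r)\leq\varphi(r)/r$. For $\varrho\ne0$, the second follows from the representation of $Z_\beta$ in the proof of Theorem \ref{Thm_Heston} and from
\[
 \EE\varphi\bigl((x-\sqrt{1-\varrho^2}N')/\varrho\bigr)=|\varrho|\,\varphi(x).
\]
For $\varrho=0$, the variable $Z_\beta$ is standard normal.

\emph{Step 4: sharpness.}
Keep $b$, $\sigma_1$ and $c$ fixed. If $a$ is fixed, $T\downarrow0$ and $y_0=\sigma_1c-aT$, then $Y$ tends uniformly on $[0,T]$ to $\sigma_1c$ in probability. So $Z_b$ tends to $N$ in law.

Now let $y_0=\sigma_1c/2$, $a=\sigma_1c/(2T)$ and $T\to\infty$. By comparison with the case $b=0$,
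\[
 \EE\ee^{-Y_T}\geq\Bigl(1+\frac{\sigma_1^2T}2\Bigr)^{-2a/\sigma_1^2}\exp\Bigl(-\frac{y_0}{1+\sigma_1^2T/2}\Bigr)\to1 .
\]
Thus $R_I=Y_T/\sigma_1\to0$ in probability. Let $I^*\geq I$ be the first zero of $R$. By the strong Markov property, $I^*-I\to0$ in probability. The law of $I^*$ is fixed:
\[
 \PP(I^*\leq v)=\oP\Bigl(\frac{c-\mu v}{\sqrt v}\Bigr)+\ee^{2c\mu}\,\oP\Bigl(\frac{c+\mu v}{\sqrt v}\Bigr).
\]
Hence $Z_b=(c-\mu I-R_I)/\sqrt I$ converges in law to $(c-\mu I^*)/\sqrt{I^*}$. The tail function of this limit is $\oP(x)+\ee^{\Lambda/2}\oP(\sqrt{x^2+\Lambda})$.
\proofend

Taking $\Lambda=0$ shows that the bounds for $Z_b$ and $Z_\beta$ in Theorem \ref{Thm_Heston} are sharp. So are those for $Z_a$ and $Z_\alpha$. The normal law arises as $T\downarrow0$. For $a=\sigma_1=2$ and $b=0$, the process $Y$ is the squared modulus of a planar Wiener process, and $Z_a=\log(Y_T/y_0)/(2\sqrt J)$. As $T\to\infty$, we have $\log Y_T/\log T\to1$ in probability and $4J/(\log T)^2\to N^{-2}$ in law, see \cite[Section X.4]{RY}. Hence $Z_a\to|N|$ in law.

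The half-normal bound for $Z_b$ fails for every supercritical value of $b$.

\begin{Pro}\label{Pro_super}
For all $b<0$, $\sigma_1>0$ and $x>0$,
\[
 \sup_{a,y_0,T>0}\PP(Z_b>x)\geq\ee^{-x^2/2}>2\oP(x).
\]
In particular, no constant multiple of $\oP(x)$ is an upper bound for all $x$.
\end{Pro}

\noindent{\bf Proof.}
Let $y_0>\sigma_1^2x^2/(4|b|)$, and first take $a=0$. On the event $\{Y_T=0\}$,
\[
 Z_b=\frac{y_0+|b|I}{\sigma_1\sqrt I}\geq\frac{2\sqrt{|b|y_0}}{\sigma_1}>x .
\]
As $T\to\infty$, the probability of this event tends to the extinction probability $\exp(-2|b|y_0/\sigma_1^2)$ of Feller's diffusion. For fixed $T$, the variable $Z_b$ is continuous in probability as $a\downarrow0$. By the portmanteau theorem, the supremum is at least $\exp(-2|b|y_0/\sigma_1^2)$. Now let $y_0\downarrow\sigma_1^2x^2/(4|b|)$.
\proofend

We have not determined the exact value of this supremum.

\section{Numerical illustrations}\label{Num}

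The values below come from the preceding formulas and involve no simulation. Table \ref{Table1} gives the smallest $x$ for which $\PP(Z_b>x)\leq0.05$ holds in all models with $b\geq0$ and a given value of $\Lambda$.

\begin{table}[ht!]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\Lambda$ & $0$ & $4$ & $20$ & $100$ & $\to\infty$\\
\hline
Critical value & $1.96$ & $1.91$ & $1.82$ & $1.74$ & $1.65$\\
\hline
\end{tabular}
\caption{Worst case one-sided $5\%$ critical values for $Z_b$, rounded upwards.}\label{Table1}
\end{table}

If $\dd Q_t=-\theta Q_t\,\dd t+\dd B_t$ with $\theta\geq0$, then $Y=Q^2$ solves the first equation of \eqref{Heston} with $(a,b,\sigma_1)=(1,2\theta,2)$. In this case
\[
 -Z_b=\int_0^TQ_t\,\dd B_t\Big/\Bigl(\int_0^TQ_t^2\,\dd t\Bigr)^{1/2}.
\]
By \eqref{main}, its $10\%$, $5\%$ and $1\%$ quantiles are at least $-1.65$, $-1.96$ and $-2.58$, for every $\theta\geq0$ and every initial value. The tabulated Dickey--Fuller quantiles, which correspond to $\theta=Q_0=0$, are about $-1.62$, $-1.94$ and $-2.57$.

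By \eqref{three}, a nominal $95\%$ normal interval based on $Z_b$ or $Z_\beta$ has coverage at least $92.5\%$ when $b\geq0$. Replacing $1.96$ by $2.13$ restores $95\%$. For instance, let $\alpha$ be known, and note that $\langle X\rangle_T=\sigma_2^2I$. Then
\[
 \frac{\alpha T-(X_T-X_0)}{\langle X\rangle_T}\pm\frac{2.13}{\sqrt{\langle X\rangle_T}}
\]
covers $\beta/\sigma_2^2$ with probability at least $95\%$. This holds for every $T$, in every Heston model with $b\geq0$ and in every model of Theorem \ref{Thm_rough}. The interval requires no knowledge of the volatility parameters, the correlation or the kernel. In Corollary \ref{Cor_joint}, the choice $x=2.64$ gives joint coverage of at least $95\%$.

Finally, the simulations in \cite{BNP} use $y_0=0.2$, $a=0.4$, $b=0.3$, $\sigma_1=0.4$, $\varrho=0.2$ and $T=5000$. Then $\Lambda=15001.5$. By \eqref{BE}, the Kolmogorov distances of $Z_b$ and $Z_\beta$ from the standard normal law are at most $0.0033$ and $0.00066$, respectively.

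\end{document}
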